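# Nearly Quadratic Query Complexity for Faithful Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph of a Gaussian graphical model is usually recovered from its full covariance matrix, which may be too large to compute or store. For generic models on connected graphs of bounded degree and bounded treewidth, a nearly linear number of adaptively chosen entries is known to suffice. We ask whether any polynomial saving is possible for connected graphs of bounded degree under faithfulness, the standard assumption of structure learning. We show that it is not. On $n$ variables, every randomized algorithm needs $\Omega(n^2/\log^4 n)$ covariance queries. This holds even if the answers are exact, the covariance matrix is arbitrarily well conditioned and a linear number of wrong edges is tolerated. In contrast, a proposed graph of bounded degree can be verified with $O(n)$ non-adaptive queries. The lower bound rests on a family of models in which rerouting edges changes only a linear number of covariances, while no minor describing a conditional independence vanishes by accident.

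## 1. Introduction

Recovering the dependence graph of a random vector is one of the basic tasks of high-dimensional learning. For Gaussian vectors this graph is the support of the inverse covariance matrix (Lauritzen, 1996). The standard procedures use the covariance of every pair of variables (Meinshausen and Bühlmann, 2006; Yuan and Lin, 2007). Their input is therefore quadratic in the number $n$ of variables, even when the graph has only $O(n)$ edges.

Lugosi et al. (2021) posed the problem of finding the graph from a small, adaptively chosen fraction of these covariances. They identified two obstructions. A single edge in an otherwise empty graph can only be found by exhaustive search, and trees of maximum degree $d$ need $\Omega(dn)$ queries. For connected graphs of bounded degree and bounded treewidth they gave an algorithm with $O(n\operatorname{polylog} n)$ queries. It assumes that every submatrix of the covariance matrix has the largest rank allowed by the graph. Devroye et al. (2024) call this assumption *strong faithfulness*, and show that ordinary *faithfulness* is enough to test whether the graph is a tree. Further tests for trees are given by Burova et al. (2026).

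This leaves open the complexity of learning under the usual hypotheses of the field: the graph is connected and of bounded degree, and the distribution is faithful to it. Neither known obstruction applies here, and related problems suggest that a polynomial saving might be possible. With shortest-path distances in place of covariances, every connected unweighted graph of bounded degree can be reconstructed from $\tilde O(n^{3/2})$ queries (Kannan et al., 2018), and indeed from $n^{4/3+o(1)}$ queries (Buraczewski and Gawrychowski, 2026). Bennett et al. (2025) study what can be learnt from subquadratically many effective resistances. To our knowledge, no lower bound of the form $n^{1+\varepsilon}$ was known for faithful models on connected graphs of bounded degree.

We settle the question up to logarithmic factors by showing that $\Omega(n^2/\log^4 n)$ queries are necessary. The difficulty is that faithfulness makes edges hard to conceal. An edge which affects few covariances must nevertheless transmit dependence whenever the other paths between its ends are blocked, even if they are blocked far away. This requirement is strong enough that any proposed graph of bounded degree can be checked with $O(n)$ queries, as we also prove.

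Our construction arranges the concealed edges as rungs of ladders, whose rails follow unknown routes through a switching network. Conditioning on part of a ladder opens a chain of colliders along it, and this yields faithfulness. The covariances away from the rungs are the same for all choices of routes, and this yields the lower bound.

## 2. Gaussian Graphical Models and Covariance Queries

We first fix the statistical assumptions and then the model of computation.

### 2.1 Faithful Gaussian Models

Let $X=(X_v)_{v\in[n]}$ be a centered Gaussian vector with positive definite covariance matrix $\Sigma$ and precision matrix $K=\Sigma^{-1}$. The *graph of* $\Sigma$ is the graph $G$ on $[n]=\{1,\dots,n\}$ in which distinct $u,v$ are adjacent when $K_{uv}\neq0$. We write $\operatorname{ne}_G(v)$ for the set of neighbors of $v$, and $\Sigma_{A,B}$ for the submatrix with rows $A$ and columns $B$.

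**Lemma 1** (Drton et al., 2009, Proposition 3.1.13). *For distinct $u,v\notin C$, the statement $X_u\perp\!\!\!\perp X_v\mid X_C$ holds if and only if $\det\Sigma_{\{u\}\cup C,\{v\}\cup C}=0$.*

By the global Markov property, this independence holds whenever $u$ and $v$ lie in different components of $G\setminus C$ (Lauritzen, 1996).

**Definition 2.** The matrix $\Sigma$ is *faithful* if $X_u\perp\!\!\!\perp X_v\mid X_C$ holds only when $u$ and $v$ lie in different components of $G\setminus C$.

Conditioning sets of all sizes are allowed. Two Gaussian subvectors are conditionally independent exactly when their components are so pairwise. Hence for a faithful $\Sigma$ the conditional independences of $X$ are precisely the separations of $G$.

### 2.2 The Query Model

A *covariance query* names a pair $(u,v)$ and returns the exact value $\Sigma_{uv}$. An algorithm may choose its queries adaptively and at random, and it outputs a graph on $[n]$. Only the queries are counted, and computation is free. Every model can thus be learnt with $n(n+1)/2$ queries.

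## 3. Concealed Edges

Without faithfulness it is easy to hide an edge. We describe the simplest way of doing so and then show why faithfulness rules it out.

### 3.1 Varying a Single Covariance

**Example 1.** Let the graph of $\Sigma$ be the path $1,2,\dots,n$, and choose $1<i$ and $i+3\le j<n$. Let $\Sigma'$ be obtained by adding a small $\delta\neq0$ to the entries $(i,j)$ and $(j,i)$. With $D=\{i,j\}$, the Woodbury identity gives

$$
K'=K-K_{[n],D}\begin{pmatrix}K_{ii}&1/\delta\\ 1/\delta&K_{jj}\end{pmatrix}^{-1}K_{D,[n]} .
$$

Only entries indexed by $i$, $j$ and their neighbors change. The new graph is connected, has degree at most six, and joins $i$ to $j+1$. If the pair $(i,j)$ is random, then $\Omega(n^2)$ queries are needed to distinguish $\Sigma'$ from $\Sigma$.

However, the minor for $X_i\perp\!\!\!\perp X_{j+1}\mid X_{\{i-1,i+1\}}$ does not involve the varied entry. It still vanishes, so $\Sigma'$ is not faithful.

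### 3.2 Verifying a Candidate Graph

The independences which survive in Example 1 are of a local kind. Under faithfulness, a linear number of such statements certifies the whole graph.

**Theorem 3.** *Let $\Sigma$ be faithful with connected graph $G$, and let $H$ be a given graph on $[n]$ of maximum degree $d\ge1$. Then $O(d^3n)$ non-adaptive queries decide whether $G\subseteq H$. If this is the case, the same queries determine $K$.*

The proof is in Appendix A.1.

Thus faithful models cannot be made hard by planting one inconspicuous edge in a model which the learner could otherwise confirm. In the family below the learner knows that edges are concealed everywhere, but not where they lead.

## 4. Ladder Models

We begin with a combinatorial structure, then attach a Gaussian distribution to it, and finally show that this distribution is faithful.

### 4.1 Networks and Routings

Let $N$ be even and $L\ge2$. Consider layers $0,1,\dots,2L$, each consisting of $N/2$ *sites*. Every site has two entry ports and two exit ports.

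**Definition 4.** A *network* $T$ consists of a bijection from the exit ports of layer $\ell-1$ to the entry ports of layer $\ell$, for each $\ell\in[2L]$. The $N$ matched pairs are the *links of level* $\ell$. A *routing* $\omega$ chooses, at every site of the layers $1,\dots,2L-1$, one of the two bijections from its entry ports to its exit ports.

A link is directed from its *tail* in layer $\ell-1$ to its *head* in layer $\ell$. Two sites are *linked* if they are the ends of a link. A *full path* is a directed path $(e_1,\dots,e_{2L})$ with one link of each level. A routing partitions the links into $N$ full paths, called its *wires*.

On a wire, the links $e_\ell$ and $e_{L+\ell}$ are *mates* for $\ell\in[L]$. We write $e^*$ for the mate of $e$. The *inner end* $\iota(e)$ is the end of $e$ closer to layer $L$. It is the head if $e$ has level at most $L$, and the tail otherwise.

Each link $e$ has three *corners* $(e,1)$, $(e,2)$ and $(e,3)$, located at its tail, its head and its inner end, respectively. The second coordinate of a corner $x$ is its *type* $\tau(x)$. The corners depend only on $T$. Every site has between two and eight corners, and is the inner end of at most four links.

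**Definition 5.** Given a routing, the *triangle* of a link $e$ is the set of corners $\{(e,1),(e,2),(e^*,3)\}$. The *site graph* $\Gamma_\omega$ joins two sites if they carry corners of the same triangle.

The triangles partition the corners. The three corners of a triangle lie in different layers, and we refer to their locations as the sites of the triangle. For a corner $x$, let $x(j)$ be the corner of type $j$ in its triangle.

Suppose that a wire visits the sites $p_0,\dots,p_{2L}$, and list them as

$$
(r_0,r_1,\dots,r_{2L+1})=(p_0,\;p_L,\;p_1,\;p_{L+1},\;\dots,\;p_L,\;p_{2L}). \tag{1}
$$

Its triangles then have the site sets $\{r_j,r_{j+1},r_{j+2}\}$, and its links join the pairs $\{r_j,r_{j+2}\}$. We call the pairs $\{r_j,r_{j+1}\}$ its *rungs*. In words, the two halves of the wire are the rails of a triangulated ladder, and the second rail starts at the site $p_L$ where the first one ends.

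**Example 2.** For $L=3$ the list (1) is $p_0,p_3,p_1,p_4,p_2,p_5,p_3,p_6$. The triangle of the link from $p_1$ to $p_2$ has $p_4$ as its third site.

### 4.2 A Gaussian Distribution for Each Routing

We use the following parameters, whose index sets depend only on $T$:

- a number $\gamma_{ab}=\gamma_{ba}$ for each unordered pair of linked sites;
- a number $\alpha_{ba}$ for each ordered pair of linked sites;
- a number $\beta_{x,j}$ for each corner $x$ and each type $j\neq\tau(x)$;
- an invertible matrix $M_b$ for each site $b$.

Let $Z=(Z_b)$ be centered Gaussian with precision matrix $\Theta$. This matrix has unit diagonal, the entries $\gamma_{ab}$ at linked pairs and zeros elsewhere, and it is assumed positive definite. Take a *source* $S_x$ for each corner and an error $\varepsilon_b$ for each site. These are standard normal, and independent of each other and of $Z$. Set $Y_b=\mu_b(Z,S)+\varepsilon_b$, where

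$$
\mu_b(z,s)=\sum_{a\text{ linked to }b}\alpha_{ba}\,z_a+\sum_{x\text{ at }b}\ \sum_{j\neq\tau(x)}\beta_{x,j}\,s_{x(j)} . \tag{2}
$$

**Definition 6.** Let $U_b$ be the vector consisting of $Z_b$, $Y_b$ and the sources located at $b$. The *ladder model* of $(T,\omega)$ is the distribution of the vector $X$ with blocks $X_b=M_bU_b$. Its covariance matrix is denoted by $\Sigma_\omega$.

Each block has between four and ten variables, and there are $N(8L+1)$ variables in total. To reach other dimensions we allow one extra *idle source* at any of the sites of layer $0$. This is an independent standard normal component of $U_b$ which does not appear in (2).

The density of $U$ is proportional to $\exp(-Q/2)$, where

$$
Q(z,s,y)=z^\top\Theta z+\|s\|^2+\sum_b\bigl(y_b-\mu_b(z,s)\bigr)^2 . \tag{3}
$$

Let $G_\omega$ be the graph joining two distinct variables whenever their sites are at distance at most two in $\Gamma_\omega$. By (3), the graph of $\Sigma_\omega$ is contained in $G_\omega$. The degrees of $\Gamma_\omega$ are at most $16$, so those of $G_\omega$ are less than

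$$
d_0=10\,(1+16+16\cdot15)=2570 .
$$

If $T$ is connected, then so is $G_\omega$.

A *mate query* names two links $e,f$ and asks whether $f=e^*$. The mate queries *of a pair of sites* are those for which $e$ has an end at one of the two sites and $\iota(f)$ is the other. There are at most $2\cdot4\cdot4=32$ of them.

**Proposition 7.** *Given $T$ and the parameters, the covariance between the blocks $X_a$ and $X_b$ is determined by the answers to the mate queries of the pair $a,b$.*

To see this, write $x\approx x'$ when two corners lie in the same triangle. For corners of equal type this means $x=x'$, and for types $1$ and $2$ it means that they belong to the same link. In the remaining cases it is decided by a mate query. By (2),

$$
\operatorname{Cov}(Y_a,S_{x'})=\sum_{\substack{x\text{ at }a\\ x\approx x',\ x\neq x'}}\beta_{x,\tau(x')},
\qquad
\operatorname{Cov}(Y_a,Y_b)=\kappa_{ab}+\sum_{\substack{x\text{ at }a,\ x'\text{ at }b\\ x\approx x'}}\ \sum_{j\notin\{\tau(x),\tau(x')\}}\beta_{x,j}\beta_{x',j},
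$$

where $\kappa_{ab}$ is the contribution of $Z$ and $\varepsilon$. Neither $\kappa_{ab}$ nor any covariance of another kind depends on $\omega$, and the proposition follows.

In particular, the matrices $\Sigma_\omega$ for any two routings differ in only $O(n)$ entries.

### 4.3 Faithfulness

Fix a conditioning set $C$. Call a site *closed* if all its variables are in $C$, and *open* otherwise. At a closed site $b$ we condition on the collider $Y_b$, and this couples its unobserved parents. The resulting dependences are recorded by a graph $\Lambda$ on the sites, with two kinds of edges:

1. two linked sites are joined if at least one of them is open;
2. two closed sites of a triangle are joined if its third site is open.

**Example 3** (Example 2 continued). Suppose that $p_1$ and $p_2$ are closed and that $p_0$, $p_3$ and $p_4$ are open. Then $p_0,p_1,p_2,p_3$ is a path in $\Lambda$. It corresponds to the chain

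$$
Z_{p_0}\to Y_{p_1}\leftarrow S_x\to Y_{p_2}\leftarrow Z_{p_3},
$$

where $x$ is a corner at $p_4$. The ends of the rung $\{p_0,p_3\}$ are thus coupled through a source on the opposite rail.

The same happens for every conditioning set.

**Lemma 8.** *If two sites are adjacent in $\Gamma_\omega$ and at least one of them is open, then they are connected in $\Lambda$.*

This is related to the principle that boundaries of sets are connected in graphs whose cycles are generated by short ones (Timár, 2013). Appendix A.2 gives a direct proof.

**Theorem 9.** *For every network $T$ and every $\delta>0$ there are rational parameters such that, for all routings $\omega$ simultaneously, $\Sigma_\omega$ is faithful, has graph $G_\omega$, and has all its eigenvalues in $[1-\delta,1+\delta]$.*

The proof is in Appendix A.3. It combines Lemma 8 with a standard device, which shows that a minor is a non-zero polynomial by switching off all parameters outside one path (Spirtes et al., 2000). The matrices $M_b$ are essential. They prevent conditioning on $Z_b$ without also revealing something about the collider $Y_b$.

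## 5. The Lower Bound

By Proposition 7, a learner gains information on the routing only through mate queries. We now choose $T$ and $\omega$ independently and uniformly at random, and show that such queries are rarely answered positively.

Call $T$ *mixing* if the following holds for every $\ell\in[L]$, every link $e$ of level $\ell$ and every link $f$ of level $\ell+L$: the number of directed paths starting with $e$ and ending with $f$ is positive and at most $2^{L+1}/N$. In a mixing network all sites of layer $L$ are connected to each other. Since every site is connected to layer $L$, such a network is connected.

A *crossing* of a set of link-disjoint full paths is a site in one of the layers $1,\dots,2L-1$ which is visited by two of them.

**Lemma 10.** *Let $L\ge4\log_2N$ and $k=\lfloor N/(41L^2)\rfloor\ge1$.*

1. *The network fails to be mixing with probability at most $4L/N$.*
2. *The probability that some $k$ wires have more than $2k$ crossings is at most $2^{-k}$.*

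The proof is in Appendix A.4.

The first part says that the mate of a link is nearly uniform over its level. The second says that a moderate number of wires share few switches, so that finding some of them is of little help in finding others. Together they give our main result.

**Theorem 11.** *There are constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $\delta>0$, and consider any randomized algorithm which makes at most*

$$
c\,n^2/\log^4 n
$$

*covariance queries. Then there is a faithful $n\times n$ covariance matrix with rational entries, eigenvalues in $[1-\delta,1+\delta]$, and a connected graph $G$ of maximum degree less than $d_0$, on which the algorithm almost always fails. Precisely, its output differs from $G$ in fewer than $n/2$ edges with probability at most $\exp(-cn/\log^3n)$.*

The proof is in Appendix A.5.

By Markov's inequality, an algorithm with constant success probability also needs $\Omega(n^2/\log^4n)$ queries in expectation. Reading the whole covariance matrix is therefore optimal for this class up to a factor $O(\log^4n)$. By Theorem 3, a correct answer can nevertheless be confirmed with $O(n)$ queries.

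## 6. Discussion

Faithfulness, connectivity and bounded degree together allow no polynomial saving in the number of covariances needed to learn a graph. The bound is information-theoretic and holds with exact covariances, so it is not caused by sampling error or by limited computation. It also applies to procedures based on partial correlations of bounded order, since each of these is determined by a bounded number of covariances.

The hard instances are faithful for conditioning sets of all sizes, but they are not strongly faithful in the sense of Devroye et al. (2024). For distinct sites which are not adjacent in $\Gamma_\omega$, the covariance between the two blocks has rank at most two, whereas no set of fewer than four variables separates them. Theorem 11 is a worst-case result for the faithful class and makes no claim about narrower ones. It shows that a subquadratic exponent requires assumptions beyond those considered here.

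We have not tried to optimize the degree $d_0$ or the power of the logarithm. We do not know whether $o(n^2)$ queries suffice for faithful models on connected graphs of bounded degree. Nor do we know whether faithfulness can replace strong faithfulness in the nearly linear bound of Lugosi et al. (2021) for bounded treewidth.

## References

H. Bennett, M. Black, A. Nayyeri, and E. Warton. Graph inference with effective resistance queries. arXiv:2502.18350, 2025.

S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah. Randomized gossip algorithms. *IEEE Transactions on Information Theory*, 52(6):2508–2530, 2006.

A. Buraczewski and P. Gawrychowski. Better bounds for graph reconstruction. arXiv:2611.12619, 2026.

S. Burova, F. Calvillo, G. Lugosi, and P. Zwiernik. Testing properties of trees in graphical models with covariance queries. arXiv:2605.15996, 2026.

L. Devroye, G. Lugosi, and P. Zwiernik. Property testing in graphical models: testing small separation numbers. arXiv:2405.10412, 2024.

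M. Drton, B. Sturmfels, and S. Sullivant. *Lectures on Algebraic Statistics*. Birkhäuser, 2009.

S. Kannan, C. Mathieu, and H. Zhou. Graph reconstruction and verification. *ACM Transactions on Algorithms*, 14(4), 2018.

S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

G. Lugosi, J. Truszkowski, V. Velona, and P. Zwiernik. Learning partial correlation graphs and graphical models by covariance queries. *Journal of Machine Learning Research*, 22, 2021.

N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the Lasso. *Annals of Statistics*, 34(3):1436–1462, 2006.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, second edition, 2000.

Á. Timár. Boundary-connectivity via graph theory. *Proceedings of the American Mathematical Society*, 141(2):475–480, 2013.

M. Yuan and Y. Lin. Model selection and estimation in the Gaussian graphical model. *Biometrika*, 94(1):19–35, 2007.

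## Appendix A. Proofs

### A.1 Proof of Theorem 3

Query the first column of $\Sigma$ and all pairs at distance at most three in $H$, including the diagonal. These are $O(d^3n)$ entries. By Lemma 1 they decide the statements

$$
X_v\perp\!\!\!\perp X_y\mid X_{\operatorname{ne}_H(v)} \tag{4}
$$

for all $y\notin\{v\}\cup\operatorname{ne}_H(v)$ such that either $y=1$ or $y$ is at distance two from $v$ in $H$. If $G\subseteq H$, then all these statements hold by the Markov property.

Conversely, suppose that they all hold. Let $R(v)$ be the component of $v$ in $G\setminus\operatorname{ne}_H(v)$. By faithfulness, $y\notin R(v)$ for every pair tested in (4).

Call $y$ *settled* if $y\notin R(v)$ for all $v\neq y$. Vertex $1$ is settled. A settled vertex $y$ satisfies $\operatorname{ne}_G(y)\subseteq\operatorname{ne}_H(y)$, because an edge $vy$ of $G$ which is missing from $H$ would put $y$ in $R(v)$.

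Let $y$ be settled and $y'\in\operatorname{ne}_G(y)$, so that $yy'$ is also an edge of $H$. Suppose that $y'\in R(v)$ for some $v\neq y'$. Then $y'\notin\operatorname{ne}_H(v)$, and hence $v\neq y$. There are two cases.

- If $y\in\operatorname{ne}_H(v)$, then $y'$ is at distance two from $v$ in $H$. This contradicts (4).
- If $y\notin\operatorname{ne}_H(v)$, then the edge $yy'$ puts $y$ in $R(v)$. This contradicts the fact that $y$ is settled.

So $y'$ is settled. Since $G$ is connected, all vertices are settled, and $G\subseteq H$.

Finally, let $D=\{v\}\cup\operatorname{ne}_H(v)$. Column $v$ of $K$ is supported on $D$. The identity $\Sigma K=I$ shows that its restriction to $D$ is column $v$ of $(\Sigma_{D,D})^{-1}$, and $\Sigma_{D,D}$ has been queried. ∎

### A.2 Proof of Lemma 8

Two sites adjacent in $\Gamma_\omega$ are either linked or form a rung of some wire. In the first case they are joined in $\Lambda$ by rule 1. So fix a wire and list its sites as in (1). Call a rung *live* if it has an open end, and *good* if its ends are connected in $\Lambda$. We have to show that live rungs are good.

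Suppose that the triangle $\{r_j,r_{j+1},r_{j+2}\}$ has an open site. Then $r_j$ and $r_{j+2}$ are joined in $\Lambda$, by rule 1 if one of them is open and by rule 2 otherwise. Hence the two rungs of this triangle are both good or both not good. Moreover, if one of these rungs is not live, then the third site is open, so that this rung is an edge of $\Lambda$ by rule 2.

Consider a maximal run of consecutive live rungs. If the run is next to a rung which is not live, then that rung is good. By the previous paragraph, so are all rungs of the run.

Otherwise all rungs of the wire are live. Then every triangle of the wire has an open site, and every link of the wire is an edge of $\Lambda$. These links form the path $p_0,\dots,p_{2L}$, which contains both ends of every rung. Again all rungs are good. ∎

### A.3 Proof of Theorem 9

Fix a routing $\omega$, a set $C$, and distinct variables $u,v$ in the same component of $G_\omega\setminus C$. We first find admissible parameters, depending on these data, for which $\operatorname{Cov}(X_u,X_v\mid X_C)\neq0$.

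If $u$ and $v$ are at the same site, set $\alpha=\beta=\gamma=0$, so that $U$ has independent standard components. Let $X_v=U_v+U_u$, and let $X_w=U_w$ for all $w\neq v$. The conditional covariance then equals one.

Suppose now that $u$ and $v$ are at different sites $a$ and $b$. Along a path from $u$ to $v$ in $G_\omega\setminus C$, consecutive variables lie at open sites at distance at most two in $\Gamma_\omega$. Every edge of a path of length at most two between open sites has an open end. By Lemma 8, the sites $a$ and $b$ are therefore connected in $\Lambda$.

*Choice of the matrices.* At closed sites take $M_p=I$. At an open site $p$ with sources $S_{x_1},\dots,S_{x_m}$, including any idle one, the variables

$$
Y_p,\quad Z_p-S_{x_1},\quad\dots,\quad Z_p-S_{x_m},\quad Z_p \tag{5}
$$

are an invertible linear transformation of $U_p$. Choose $M_p$ so that the components of $X_p$ are these variables, assigned in such a way that the components in $C$ form an initial segment of (5). This segment omits $Z_p$, because $p$ is open. We can therefore also arrange that $X_u=Z_a$ and $X_v=Z_b$. At all open sites, set the coefficients of $\mu_p$ to zero.

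*The conditional distribution.* Given $X_C=0$, the density is proportional to $\exp(-Q/2)$ on the subspace defined by this constraint. On this subspace all coordinates at closed sites vanish. At an open site $p$, the coordinate $z_p$ is free, $y_p$ is free or zero, and each $s_x$ is free or equal to $z_p$. In terms of the free coordinates, (3) becomes

$$
Q=Q_0+\sum_{\{p,p'\}\text{ linked and open}}2\gamma_{pp'}z_pz_{p'}+\sum_{p\text{ closed}}\mu_p^2 , \tag{6}
$$

where $Q_0$ is a positive definite diagonal form.

For a closed site $p$, let $F_p$ be the set of free coordinates which occur in the terms of $\mu_p$ after these substitutions. For an open site, let $F_p=\{z_p\}$. Call two distinct free coordinates *coupled* if they lie in the same $F_p$ for a closed site $p$, or if they are $z_p$ and $z_{p'}$ for linked open sites.

Consider an edge $pp'$ of $\Lambda$.

- If both sites are open, then $z_p$ and $z_{p'}$ are coupled.
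- If $p$ is open and $p'$ is closed, then $z_p\in F_p\cap F_{p'}$.
- If both are closed, let $x$ be the corner at the open site of the triangle in rule 2. The free coordinate representing $s_x$ lies in $F_p\cap F_{p'}$.

Since $a$ and $b$ are connected in $\Lambda$, there is a sequence $z_a=\xi_0,\xi_1,\dots,\xi_t=z_b$ in which consecutive coordinates are coupled. Take a shortest such sequence, and assign to each step a closed site or a linked pair which couples it. No closed site is assigned to two steps, since the sequence could otherwise be shortened.

*Choice of the coefficients.* For a step assigned to a linked pair, set its $\gamma$ to $1/4$. For a step assigned to a closed site $p$, choose one term of $\mu_p$ for each of the two coordinates and set these two coefficients to one. Set all other $\alpha$, $\beta$ and $\gamma$ to zero. These choices are consistent because each coefficient occurs in only one form $\mu_p$. The matrix $\Theta$ is strictly diagonally dominant, and hence positive definite.

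The matrix of (6) is now the direct sum of a diagonal matrix and a positive definite tridiagonal matrix $J$ on $\xi_0,\dots,\xi_t$, with all $J_{i-1,i}\neq0$. Therefore

$$
\operatorname{Cov}(X_u,X_v\mid X_C)=(J^{-1})_{0t}=(-1)^t\,\frac{\prod_{i=1}^tJ_{i-1,i}}{\det J}\neq0 .
$$

*A common choice of parameters.* By Lemma 1, the minor $\det(\Sigma_\omega)_{\{u\}\cup C,\{v\}\cup C}$ is a non-zero rational function of the parameters. There are finitely many tuples $(\omega,C,u,v)$, and the parameter space is the same for all of them. So there are rational parameters, arbitrarily close to $\alpha=\beta=\gamma=0$ and $M_p=I$, at which none of these minors vanishes. At the limit point $\Sigma_\omega=I$ for all $\omega$, which gives the eigenvalue bound by continuity.

Taking $C=[n]\setminus\{u,v\}$ shows that every edge of $G_\omega$ belongs to the graph of $\Sigma_\omega$. The two graphs thus coincide, and $\Sigma_\omega$ is faithful. ∎

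### A.4 Proof of Lemma 10

For the first part we use the variance contraction of random pairwise averaging, familiar from gossip algorithms (Boyd et al., 2006). Identify each link with its exit port. Fix a link $e$ of level $\ell\le L$, and extend it by choosing one of the two outgoing links uniformly at every site. For given $T$, let $\pi_j$ be the distribution of the link reached at level $\ell+j$, and put $h_j=\pi_j-N^{-1}\mathbf 1$.

The vector $h_{j+1}$ is obtained from $h_j$ by averaging within the pairs of links which enter the same site, and relabeling the coordinates. This pairing is a uniform perfect matching, independent of $h_j$. Since the coordinates of $h_j$ sum to zero,

$$
\mathbb E\bigl[\|h_{j+1}\|^2\mid h_j\bigr]=\frac{\|h_j\|^2}{2}+\frac1{N-1}\sum_{f<f'}h_j(f)\,h_j(f')\le\frac{\|h_j\|^2}{2}.
$$

Thus $\mathbb E\|h_L\|^2\le2^{-L}\le N^{-4}$. By Markov's inequality, $\|h_L\|>1/(2N)$ has probability at most $4/N^2$. There are $LN$ choices of $e$. So, with probability at least $1-4L/N$, all the values $\pi_L(f)$ lie between $1/(2N)$ and $3/(2N)$. The number of paths from $e$ to $f$ is $2^L\pi_L(f)$, which proves the first part.

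For the second part, label the wires by their exit ports in layer $0$. The sites of each layer $1,\dots,2L-1$ pair up the wires. These pairings are independent uniform perfect matchings, because the bijection of each level is uniform and independent of the routing and of the earlier levels.

Fix $k$ wires. A potential crossing consists of two of these wires and a layer, so there are at most $Lk^2$ potential crossings. Consider $j$ of them in the same layer. They can occur together only if they involve disjoint pairs of wires, in which case $j\le k/2$. Their probability is then $\prod_{i=0}^{j-1}(N-1-2i)^{-1}\le(2/N)^j$. Hence the probability that some $k$ wires have at least $2k$ crossings is at most

$$
\binom Nk\binom{Lk^2}{2k}\Bigl(\frac2N\Bigr)^{2k}\le\Bigl(\frac{\mathrm eN}{k}\Bigr)^k\Bigl(\frac{\mathrm eLk}{N}\Bigr)^{2k}=\Bigl(\frac{\mathrm e^3L^2k}{N}\Bigr)^k\le2^{-k}. \qquad ∎
$$

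### A.5 Proof of Theorem 11

*The instances.* Let $L=\lceil4\log_2n\rceil$, let $N$ be the largest even integer with $N(8L+1)\le n$, and put $k=\lfloor N/(41L^2)\rfloor$. Then $N=\Theta(n/\log n)$ and $k=\Theta(n/\log^3n)$. Fewer than $2(8L+1)$ idle sources bring the dimension to $n$, and for large $n$ there are enough sites in layer $0$ to hold them.

For every network fix parameters as in Theorem 9. If $T$ is mixing, then every $\Sigma_\omega$ has all the properties required of the covariance matrix in the theorem.

*Reduction to mate queries.* Consider an algorithm with at most $q_0$ covariance queries, and fix its random choices. Say that it *succeeds* if its output differs from $G_\omega$ in fewer than $n/2$ edges. For a given $T$ we define a deterministic strategy of mate queries as follows.

1. Run the algorithm, answering each covariance query by Proposition 7.
2. If the output has at most $d_0n$ edges, then for each of its edges ask the mate queries of the corresponding pair of sites.

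After each positive answer, the whole wire through the two links is revealed to the strategy. A query involving a link of a revealed wire is skipped, because its answer is known. Thus every positive answer reveals a new wire. The number of mate queries is at most

$$
q=32\,(q_0+d_0n).
$$

We claim that success implies at least $k$ positive answers. A successful output has at most $d_0n$ edges, so step 2 is carried out. Let $p_0,\dots,p_{2L}$ be the sites of a wire which is never revealed, and let $\ell\in[L]$. The query $(e_\ell,e_{L+\ell})$ is a mate query of the pair $p_{\ell-1},p_{L+\ell-1}$. The output therefore has no edge between these two blocks, whereas $G_\omega$ has at least $16$. Each such pair of sites arises from at most two wires. With fewer than $k$ positive answers the output would thus miss at least $8L(N-k)$ edges. This exceeds $n/2$ for large $n$, which proves the claim.

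*Counting positive answers.* Fix a mixing $T$ and let $\omega$ be uniform. Let $E$ be the event that there are at least $k$ positive answers and that the first $k$ revealed wires $w_1,\dots,w_k$ have at most $2k$ crossings.

There are at most $\binom qk$ choices for the times of the first $k$ positive answers. Given these times and $w_1,\dots,w_{j-1}$, all answers before the $j$-th positive one are determined. Hence so is the query $(e,f)$ which receives that answer. Its links must have levels $\ell$ and $\ell+L$ for some $\ell\in[L]$.

Since $T$ is mixing, at most $2^{L+1}/N$ paths join these two links. Each of them has $2^{\ell-1}\cdot2^{L-\ell}$ extensions to a full path. So there are at most $2^{2L-1}\cdot2/N$ possibilities for $w_j$.

Any $k$ link-disjoint full paths with at most $2k$ crossings prescribe the routing at no fewer than $k(2L-1)-2k$ distinct sites. The probability that they are all wires is therefore at most $2^{-k(2L-1)+2k}$. A union bound gives

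$$
\mathbb P(E\mid T)\le\binom qk\Bigl(\frac{2^{2L-1}\cdot2}{N}\Bigr)^k2^{-k(2L-1)+2k}=\binom qk\Bigl(\frac8N\Bigr)^k\le\Bigl(\frac{8\mathrm eq}{kN}\Bigr)^k .
$$

This is at most $2^{-k}$ when $q\le kN/44$. As $kN=\Theta(n^2/\log^4n)$, that condition holds for $q_0\le cn^2/\log^4n$, provided that $c$ is small and $n$ is large.

*Conclusion.* If the algorithm succeeds, then either $E$ occurs or some $k$ wires have more than $2k$ crossings. By Lemma 10,

$$
\mathbb P(T\text{ is mixing and the algorithm succeeds})\le2^{-k}+2^{-k}.
$$

This bound holds for every value of the algorithm's random choices, and hence also on average over them. For large $n$, the network is mixing with probability at least $1/2$. So there are a mixing network and a routing on which the algorithm succeeds with probability at most $2^{2-k}$. After decreasing $c$ if necessary, this is at most $\exp(-cn/\log^3n)$. ∎
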